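\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bb}{\mathbf{b}}
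\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\poly}{\mathrm{poly}}

\title{Horizon-Free Regret with Horizon-Free Planning Cost\\ for Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horizon-free reinforcement learning (RL) algorithms for linear mixture Markov decision processes (MDPs) have regret polylogarithmic in the episode length $H$. The efficient ones still compute each policy by $H$ Bellman backups, and every backup integrates a value function over the state space. We show that this cost can also be made polylogarithmic in $H$. Suppose the $d$-dimensional features separate into a state-action factor and a $\rho$-dimensional next-state factor. We give an algorithm that attains the near-optimal regret $\tilde O(d\sqrt K+d^2)$ over $K$ episodes with $\tilde O(d\rho^6K)$ integrations in total. Its memory and remaining planning work are polylogarithmic in $H$ as well, and none of these bounds involves the number of states. The algorithm replaces the deadline by a random clock, solves each phase of the clock through $\rho$-dimensional convex programs, and learns the transition by one weighted regression that needs no variance estimates. We also prove that for general features $\Omega(KH)$ oracle calls are necessary, even when $d=1$.
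\end{abstract}

\section{Introduction}
A contextual bandit is an RL problem whose episodes last one step. \citet{jiang2018} asked whether longer episodes make learning harder when the total reward of an episode is at most $1$. \citet{zhou2022} pose this question in two parts, one statistical and one computational. For linear mixture MDPs they give a polynomial-time algorithm, HF-UCRL-VTR$^+$, whose regret $\tilde O(d\sqrt K+d^2)$ matches that of a $d$-dimensional linear bandit up to logarithms.

The computation of that algorithm is not horizon-free. Before every episode it performs $H$ Bellman backups. Each backup integrates a value function over the state space, an operation so expensive that it is delegated to an oracle. Any agent must choose $H$ actions per episode, but choosing an action concerns a single state, whereas a backup concerns all of them. Replanning less often does not remove the factor $H$, since one plan already takes $H$ backups. Exact planning offers no shortcut either: with $H$ written in binary it is EXPTIME-complete, even for a known finite MDP \citep{balaji2019}. This leads to the following question:
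\begin{center}
\emph{Can RL with function approximation attain optimal regret\\ at a planning cost that is polylogarithmic in the horizon?}
\end{center}
We show that the answer is yes for separable features and no for general features. Separable features include both classes that \citet{zhou2022} give as examples of efficient integration. Our contributions are the following.
\begin{itemize}
\item We design an optimistic planner for an arbitrary countable state space whose cost is polylogarithmic in $H$ (Theorem~\ref{thm:plan}). Its main ingredient is a convex function of $\rho$ variables whose minimizer solves an optimistic Bellman equation. The effective horizon of that equation enters the cost only through a logarithm.
\item We combine the planner with a weighted regression in an algorithm called Clock-UCRL-VTR. It has regret $\tilde O(d\sqrt K+d^2)$, and its planning cost per episode, averaged over the run, is polynomial in $d$, $\rho$ and logarithms (Theorem~\ref{thm:main}). To our knowledge this is the first RL algorithm with function approximation that is horizon-free in both senses. It also dispenses with the estimation of variances and higher moments.
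\item We prove that without separability, any algorithm with expected regret below $K/5$ needs $\Omega(KH)$ oracle calls (Theorem~\ref{thm:lower}). Thus general linear mixture MDPs are horizon-free statistically but not computationally.
\end{itemize}
Table~\ref{tab} compares these results with earlier ones. Besides separability, our algorithm needs to maximize linear functions over a known convex set of valid parameters, which HF-UCRL-VTR$^+$ does not. Its policies are randomized and carry two counters.

\begin{table}[ht]
\centering
\caption{Horizon-free RL for linear mixture MDPs over $K$ episodes.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Algorithm & Regret & Integration calls & Features\\
\midrule
VARLin2 \citep{kim2022} & $\tilde O(d\sqrt K+d^2)$ & not efficient & general\\
HF-UCRL-VTR$^+$ \citep{zhou2022} & $\tilde O(d\sqrt K+d^2)$ & $\Omega(KH)$ & general\\
UCRL-AVE \citep{zhao2023} & $\tilde O(d\sqrt K+d^2)$ & $\Omega(KH)$ & general\\
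Clock-UCRL-VTR (Theorem~\ref{thm:main}) & $\tilde O(d\sqrt K+d^2)$ & $\tilde O(d\rho^4\min\{H,\rho^2K\})$ & separable\\
Lower bound (Theorem~\ref{thm:lower}) & $<K/5$ & $\Omega(KH)$ & general\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|\bx\|_{\bSig}=(\bx^\top\bSig\bx)^{1/2}$. For a kernel $\PP$, a distribution $\nu$ and a bounded function $f$, we write $[\PP f](s,a)=\sum_{s'}\PP(s'|s,a)f(s')$ and $\nu[f]=\sum_s\nu(s)f(s)$. The symbol $\tilde O$ hides polylogarithmic factors in the problem parameters.

\section{Related Work}
\noindent\textbf{Horizon-free RL.}
For tabular MDPs, \citet{wang2020} and \citet{zhang2021a} obtained guarantees polylogarithmic in $H$. \citet{li2021}, \citet{zhang2022} and \citet{zhou2026} removed $H$ from the statistical bounds altogether. For linear mixture MDPs \citep{ayoub2020,zhou2021a}, the first horizon-free bounds are due to \citet{zhang2021b} and \citet{kim2022}. \citet{zhou2022} made them efficient, and \citet{zhao2023} made them variance-dependent. \citet{zhang2024} treat linear MDPs with an inefficient algorithm. In this literature, efficiency means time polynomial in $H$. Our Lemma~\ref{lem:horizon}, which compares nearby horizons, adapts the total-variation bound of \citet{zhang2024}. \citet{zhou2026} use a tabular comparison of the same kind to shorten the horizon.

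\noindent\textbf{Planning with long horizons.}
\citet{tseng1990} solves finite MDPs in time proportional to $\log H$ under stability assumptions, which we do not make. Replacing a deadline by a sum of memoryless phases is a classical device, used for instance by \citet{carr1998} in option pricing. Penalizing the average violation of Bellman inequalities is the idea of the smoothed linear program of \citet{desai2012}. Our version is exact, includes the optimistic choice of the model, and uses a reference measure given by the features. Planning over the valid parameters in a confidence ellipsoid follows \citet{zhou2021b}. With different oracles, \citet{hu2026} reduce the dependence of oracle complexity on the number of episodes, while keeping it linear in $H$.

\noindent\textbf{Weighted regression.}
\citet{he2022} weight samples by their uncertainty in order to tolerate corruption. \citet{zhou2022} combine these weights with variance estimates. \citet{zhao2023} use several layers of uncertainty weights and a Freedman-type vector inequality. We use the weights of \citet{he2022} in a single regression, analyze it by the method of \citet{pinelis1994}, and replan rarely, as in \citet{abbasi2011}.

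\section{Preliminaries}
\subsection{Episodic reinforcement learning}
An episodic MDP has a countable state space $\cS$, a finite action space $\cA$, a horizon $H$, a known reward $r:\cS\times\cA\to[0,1]$ and an unknown time-homogeneous kernel $\PP$. The optimal value with $n$ steps to go is given by $v_0=0$ and
\[
v_n(s)=\max_{a\in\cA}\{r(s,a)+[\PP v_{n-1}](s,a)\}.
\]
A policy $\pi$ may be randomized and may depend on the history of the episode. We write $V^\pi(s)$ for its expected total reward from $s$. Episode $k$ starts at a state $s_1^k$, which may depend on earlier episodes, and the agent follows a policy $\pi^k$. The number $K$ of episodes is known, and
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big[v_H(s_1^k)-V^{\pi^k}(s_1^k)\big].
\]

\begin{assumption}[Bounded total reward]\label{ass:reward}
From every initial state and under every policy, $\sum_{h=1}^Hr(s_h,a_h)\le1$ almost surely.
\end{assumption}

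\begin{assumption}[Linear mixture MDP with separable features]\label{ass:model}
There are known maps $\bpsi:\cS\to\RR^\rho$ and $\bXi:\cS\times\cA\to\RR^{d\times\rho}$, and a known compact convex set $\Theta\subseteq\{\bth\in\RR^d:\|\bth\|_2\le B\}$. With $\bphi(s'|s,a)=\bXi(s,a)\bpsi(s')$, the following hold.
\begin{enumerate}
\item[(a)] $\PP_{\bth}(s'|s,a)=\la\bphi(s'|s,a),\bth\ra$ is a transition kernel for every $\bth\in\Theta$.
\item[(b)] $\|\sum_{s'}\bphi(s'|s,a)V(s')\|_2\le1$ for all $(s,a)$ and all $V:\cS\to[0,1]$.
\item[(c)] Some $\bth^*\in\Theta$ satisfies $\|\PP(\cdot|s,a)-\PP_{\bth^*}(\cdot|s,a)\|_1\le\eta$ for all $(s,a)$, where $\eta:=1/(KH)$.
\end{enumerate}
The factors are scaled so that $\nu(s):=\|\bpsi(s)\|_1$ is a probability distribution, and $\|\bXi(s,a)\bu\|_2\le D\|\bu\|_1$ for all $s,a,\bu$. We take $B,D\ge1$ and $\rho\ge2$.
\end{assumption}
Exact linear mixture MDPs have $\PP=\PP_{\bth^*}$. The constant $D$ will affect only the computation, through $\log D$.

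\begin{remark}
After rescaling, tabular features are separable with $\rho=|\cS|$. The product features $\bpsi(s')\odot\boldsymbol{\xi}(s,a)$ of \citet{zhou2021a} are separable with $\rho=d$. The matrix model of \citet{yang2020} is also separable. The slack in (c) further admits full-rank kernels that are well approximated by separable ones.
\end{remark}

\subsection{Model of computation}
We count operations on real numbers and use two exact oracles.

\noindent\textbf{Integration.}
Given a subroutine for a bounded $f:\cS\to\RR$, this oracle returns
\[
\Psi[f]=\sum_{s}\bpsi(s)f(s)\in\RR^\rho .
\]
The subroutine may not itself call the integration oracle. Since $[\PP_{\bth}f](s,a)=\la\bth,\bXi(s,a)\Psi[f]\ra$, one call performs one Bellman backup. This is the oracle used for product features by \citet{zhou2021a}.

\noindent\textbf{Linear optimization.}
Given $\bx\in\RR^d$ and an ellipsoid, this oracle returns a maximizer of $\la\bth,\bx\ra$ over the intersection of $\Theta$ with the ellipsoid, or reports that the intersection is empty. This is the problem that an optimistic linear bandit algorithm with parameter set $\Theta$ solves for each arm. When $\Theta$ is a polytope, it is a second-order cone program in $d$ variables.

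An \emph{operation} is an arithmetic operation, a comparison, a square root, a biased coin flip, an evaluation of $r$, $\bpsi$ or $\bXi$, or a linear optimization. Integration calls are counted separately. Ties are broken by a fixed rule.

\section{Optimistic Planning with Horizon-Free Cost}\label{sec:plan}
Fix $\delta\in(0,1)$ and a nonempty set $\cC$ that is the intersection of $\Theta$ with an ellipsoid. We plan in an auxiliary problem in which the state is accompanied by two counters.

\noindent\textbf{A random clock.}
The first counter starts at $m$ and drops by one with probability $p$ at each step. Let
\[
\kappa=\frac1{8(\rho+1)\sqrt K},\qquad m_0=\Big\lceil\frac{4\log(8K/\delta)}{\kappa^2}\Big\rceil,\qquad
(m,p)=\begin{cases}(H,1)&\text{if }H\le2m_0,\\ \big(m_0,(1+\kappa)m_0/H\big)&\text{otherwise.}\end{cases}
\]
Then $m=\tilde O(\min\{H,\rho^2K\})$, and with high probability the clock expires at or shortly before step $H$. Between two ticks the problem is stationary.

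\noindent\textbf{A reward budget.}
Assumption~\ref{ass:reward} constrains only the true kernel, so optimistic values can be as large as $H$. The usual remedy is to truncate them at $1$, but truncation destroys the convexity that we need. We use instead a second counter. It starts at $L=\lceil\log K\rceil+2$ and drops by one with probability $r(s,a)$.

Call a pair $z=(j,\ell)\in\{0,\dots,m\}\times\{0,\dots,L\}$ \emph{live} if $j,\ell\ge1$, and let $z_0=(m,L)$. For live $z$, let $q(\cdot|z,s,a)$ be the law of $(j-c,\ell-c')$, where the clock coin $c\sim\mathrm{Bernoulli}(p)$ and the reward coin $c'\sim\mathrm{Bernoulli}(r(s,a))$ are independent. The optimistic values are $U_z=0$ if $z$ is not live, and otherwise
\begin{equation}\label{eq:bellman}
U_z(s)=\max_{a\in\cA,\,\bth\in\cC}\Big\{r(s,a)+\sum_{z'}q(z'|z,s,a)[\PP_{\bth}U_{z'}](s,a)\Big\}.
\end{equation}
These equations have a unique bounded solution, and $0\le U_{(j,\ell)}\le\ell$. This follows by induction on $j+\ell$. The right side is a contraction in $U_z$ because $q(z|z,s,a)\le1-p$. It preserves the range $[0,\ell]$ because the expected next budget is $\ell-r(s,a)$.

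\noindent\textbf{Representation by vectors.}
Let $\bw=(\bw_z)$ be a family of vectors in $\RR^\rho$ that vanishes when $z$ is not live. For live $z$ define
\begin{gather*}
\bx^{\bw}(z,s,a)=\bXi(s,a)\sum_{z'}q(z'|z,s,a)\bw_{z'},\\
Q^{\bw}_z(s,a)=r(s,a)+\max_{\bth\in\cC}\la\bth,\bx^{\bw}(z,s,a)\ra,\qquad U^{\bw}_z(s)=\max_aQ^{\bw}_z(s,a).
\end{gather*}
For other $z$ let $U^{\bw}_z=0$. The vectors $\bw^*_z=\Psi[U_z]$ satisfy $U^{\bw^*}=U$, so our goal is to compute them.

Iterating \eqref{eq:bellman} would take about $1/p$ backups per phase, and hence about $H$ in total. We minimize a convex function instead. Fix a live $z$ and the vectors $\bw_{z'}$ for $z'\ne z$. Let $f_{\bu}$ denote the function $U^{\bw}_z$ obtained with $\bw_z=\bu$, and define
\begin{gather}
F(\bu)=\Psi[f_{\bu}],\qquad g_{\bu}(s)=\max_{a\in\cA,\,\bth\in\cC}\big\la\bth,\bXi(s,a)(F(\bu)-\bu)\big\ra_+,\notag\\
J(\bu)=\nu[f_{\bu}]+\Lambda\,\nu[g_{\bu}],\qquad\Lambda=4BD/p.\label{eq:J}
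\end{gather}

\begin{algorithm}[ht]
\caption{Clocked optimistic planner}\label{alg:plan}
\begin{algorithmic}[1]
\REQUIRE Confidence set $\cC$
\STATE $\bw_z\leftarrow\mathbf0$ for all $z$, and $\xi\leftarrow\eta/((m+L)B^2D^2)$
\FOR{live $z=(j,\ell)$ in increasing order of $j+\ell$}
\STATE By the ellipsoid method, find $\bu$ that minimizes \eqref{eq:J} over $\|\bu\|_2\le L+1$ up to error $\xi$
\STATE $\bw_z\leftarrow F(\bu)$
\ENDFOR
\ENSURE $\bw$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plan}
Under Assumptions~\ref{ass:reward} and~\ref{ass:model}, the following hold.
\begin{enumerate}
\item[(i)] If $\bth^*\in\cC$, then $U_{z_0}(s)\ge v_H(s)-2L/\sqrt K$ for every $s$.
\item[(ii)] Algorithm~\ref{alg:plan} returns vectors with $\|\bw_z-\bw^*_z\|_1\le\eta/(BD)$ for every $z$. It uses $O(mL\rho^4\log(\rho BDKH))$ integration calls and $mL\cdot\poly(\rho,\log(BDKH))$ operations. Each integrand can be evaluated at a state in $O(|\cA|d\rho)$ operations.
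\end{enumerate}
\end{theorem}

\subsection{Proof sketch}
The clock may waste a fraction $2\kappa$ of the episode. Part (i) rests on the fact that this loses little value.
\begin{lemma}\label{lem:horizon}
For every $n\in[H]$ and every $s$, we have $0\le v_n(s)-v_{n-1}(s)\le(2\rho+2)/n$.
\end{lemma}
For part (ii), the Bellman inequalities form an infinite family of constraints, and the integration oracle returns only averages. However, every $\PP_{\bth}(\cdot|s,a)$ is dominated by $BD\nu$. A violation that is small on $\nu$-average can therefore be repaired cheaply. This makes the penalty in \eqref{eq:J} exact.
\begin{lemma}\label{lem:penalty}
The function $J$ is convex. Its value and a subgradient at any point can be computed with $O(\rho^2)$ integration calls. The map $F$ has a fixed point $\bu^\circ$, and for all $\bu\in\RR^\rho$,
\[
\|F(\bu)-\bu^\circ\|_1\le J(\bu)-J(\bu^\circ).
\]
\end{lemma}
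The horizon enters $J$ through $\Lambda\le4BDH$, and it enters the target accuracy through $\eta$. The ellipsoid method pays only for the logarithms of these quantities.

\section{Horizon-Free Regret and Planning Cost for Linear Mixture MDPs}\label{sec:rl}
Clock-UCRL-VTR is displayed in Algorithm~\ref{alg:main}. It simulates the two counters, acts greedily for the planned values, and estimates $\bth^*$ by value-targeted regression \citep{ayoub2020}. An \emph{epoch} is a maximal run of episodes that use the same call to the planner. A step is \emph{active} if $z$ is live and $\tau<1$ when the step begins.

\begin{algorithm}[ht]
\caption{Clock-UCRL-VTR}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Confidence radius $\beta$
\STATE $\bSig\leftarrow B^{-2}\bI$, $\bb\leftarrow\mathbf0$, $\tau\leftarrow1$
\FOR{$k=1,\dots,K$}
\IF{$\tau\ge1$}
\STATE $\hat\bSig\leftarrow\bSig$, $\hat\bth\leftarrow\bSig^{-1}\bb$, $\tau\leftarrow0$
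\STATE $\cC\leftarrow\{\bth\in\Theta:\|\bth-\hat\bth\|_{\hat\bSig}\le\beta\}$, or $\cC\leftarrow\Theta$ if this set is empty
\STATE $\bw\leftarrow$ output of Algorithm~\ref{alg:plan} on $\cC$
\ENDIF
\STATE Receive $s_1^k$ and set $z\leftarrow z_0$
\FOR{$h=1,\dots,H$}
\IF{$z$ is live and $\tau<1$}
\STATE Play $a\leftarrow\arg\max_{a'}Q^{\bw}_z(s_h^k,a')$, observe $s_{h+1}^k$, and independently draw $z'\sim q(\cdot|z,s_h^k,a)$
\STATE $\bx\leftarrow\bx^{\bw}(z,s_h^k,a)$, $y\leftarrow U^{\bw}_{z'}(s_{h+1}^k)$, $\bar\sigma^2\leftarrow\max\{\eta,\|\bx\|_{\hat\bSig^{-1}}\}$
\STATE $\bSig\leftarrow\bSig+\bx\bx^\top/\bar\sigma^2$, $\bb\leftarrow\bb+y\bx/\bar\sigma^2$, $\tau\leftarrow\tau+\|\bx\|^2_{\hat\bSig^{-1}}/\bar\sigma^2$, $z\leftarrow z'$
\ELSE
\STATE Play a fixed action and observe $s_{h+1}^k$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Rare replanning.}
Up to the floor $\eta$, the variable $\tau$ adds up the uncertainties $\|\bx\|_{\hat\bSig^{-1}}$ in the current epoch. The confidence widths of an epoch therefore sum to about $2\beta$. When $\tau$ reaches $1$, the determinant of $\bSig$ has at least doubled. Hence there are $\tilde O(d)$ epochs, and the regret is $\tilde O(d\beta)$.

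\noindent\textbf{Regression without variance estimates.}
The weights ensure that $\|\bx/\bar\sigma^2\|_{\hat\bSig^{-1}}\le1$. The following inequality then bounds the estimation error in terms of the \emph{total} variance of the responses.
\begin{theorem}\label{thm:conc}
Let $(\cG_t)_{t\ge1}$ be a filtration. Let $\bZ_1\preceq\bZ_2\preceq\cdots$ be positive definite matrices and $\bu_t$ be vectors, with $\bZ_t$ and $\bu_t$ both $\cG_t$-measurable and $\|\bu_t\|_{\bZ_t^{-1}}\le1$. Let $\epsilon_t$ be $\cG_{t+1}$-measurable, with $\EE[\epsilon_t|\cG_t]=0$ and $|\epsilon_t|\le R$. Fix $\lambda\in(0,1/R]$ and $\zeta>0$. With probability at least $1-2e^{-\zeta}$, for all $t\ge1$,
\[
\Big\|\sum_{i\le t}\epsilon_i\bu_i\Big\|_{\bZ_t^{-1}}\le\lambda\sum_{i\le t}\EE[\epsilon_i^2|\cG_i]+\frac\zeta\lambda .
\]
\end{theorem}
We show that the total variance over all $KH$ steps is $\tilde O(K+d\beta)$. The fixed radius $\beta=\tilde O(\sqrt K+d)$ is therefore large enough, and no individual variance has to be estimated. This gives our main result.

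\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:reward} and~\ref{ass:model} hold. Set
\[
\zeta=\log(8/\delta),\qquad N=1+\big\lceil d\log_2\big(1+B^2K^2H^2(L+1)^2\big)\big\rceil,\qquad\beta=8\zeta L(\sqrt K+56N).
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\mathrm{Regret}(K)\le10N\beta=\tilde O(d\sqrt K+d^2).
\]
Moreover, on every run:
\begin{enumerate}
\item[(i)] it makes $\tilde O(d\rho^4\min\{H,\rho^2K\})$ integration calls in total;
\item[(ii)] it performs $K\cdot\poly(d,\rho,\log(BDKH/\delta))$ operations between episodes in total;
\item[(iii)] it stores $\tilde O(\rho\min\{H,\rho^2K\}+d^2+\rho^2)$ numbers;
\item[(iv)] each step of an episode takes $O(|\cA|d\rho+d^2)$ operations and no integration call.
\end{enumerate}
\end{theorem}

\begin{remark}
The regret does not depend on $\rho$ or $D$. It matches, up to logarithms, the $\Omega(d\sqrt K)$ lower bound of \citet{zhou2022}. Their hard instances have three states and are therefore separable with $\rho=3$.
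\end{remark}

\begin{remark}
If $\cS$ is finite, an integration is a sum of $|\cS|$ terms. One can then tabulate $a$, $\bx$, $\bar\sigma$, $U^{\bw}$ and the increment of $\tau$ for every $(z,s)$ at planning time. The updates of $\bSig$ and $\bb$ can be recovered from transition counts. A step then costs $O(1)$ table operations and two coin flips, and all other work is polynomial in $|\cS|$, $|\cA|$, $d$, $K$ and logarithms.
\end{remark}

Finally, we show that separability cannot simply be dropped. For general features, \citet{zhou2022} assume an oracle that returns $\sum_{s'}\bphi(s'|s,a)V(s')$. We allow a stronger one: a \emph{query} at $s$ returns $r(s,\cdot)$ and all of $\bphi(\cdot|s,\cdot)$. Queries at states the agent has visited are free. All other queries are paid, including those made while evaluating an integrand.

\begin{theorem}\label{thm:lower}
Let $1\le n\le H-1$. Consider an algorithm that accesses $r$ and $\bphi$ only through queries and makes at most $Kn/2$ paid queries. There are a linear mixture MDP and a sequence of initial states on which $\EE[\mathrm{Regret}(K)]\ge K/5$. The MDP satisfies Assumption~\ref{ass:reward} and has $d=1$, $\bth^*=1$, two actions and a transition matrix of rank at most $2Kn+1$.
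\end{theorem}

\begin{remark}
Taking $n=H-1$ shows that $\Omega(KH)$ calls are necessary in general. Smaller values of $n$ show that, for ranks between $2K+1$ and $KH$, the number of paid queries must grow linearly with the rank.
\end{remark}

\section{Conclusion}
For linear mixture MDPs with separable features, near-optimal regret is compatible with planning cost and memory that are polylogarithmic in the horizon. For general features, the number of oracle calls must be linear in the horizon. We leave open whether the optimization over $\Theta$ can be avoided, whether a number of integrations sublinear in $K$ and polylogarithmic in $H$ suffices, and whether the result extends to an unknown factor $\bpsi$.

\appendix
\section{Proof of the Concentration Inequality (Theorem~\ref{thm:conc})}
Let $\bM_t=\sum_{i\le t}\epsilon_i\bu_i$. Condition on $\cG_t$, and put
\[
\varphi(c)=\|\bM_{t-1}+c\bu_t\|^2_{\bZ_t^{-1}},\qquad f(c)=\cosh\big(\lambda\sqrt{\varphi(c)}\big)=\sum_{n\ge0}\frac{\lambda^{2n}\varphi(c)^n}{(2n)!}.
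\]
Since $\|\bu_t\|_{\bZ_t^{-1}}\le1$, we have $(\varphi')^2\le4\varphi$ and $\varphi''\le2$. Hence $(\varphi^n)''\le2n(2n-1)\varphi^{n-1}$ for $n\ge1$, and so $f''\le\lambda^2f$. The triangle inequality gives $f(c)\le f(0)e^{\lambda|c|}$. By Taylor's formula and $\lambda|\epsilon_t|\le1$,
\[
f(\epsilon_t)\le f(0)+f'(0)\epsilon_t+f(0)\big(e^{\lambda|\epsilon_t|}-1-\lambda|\epsilon_t|\big)\le f(0)(1+\lambda^2\epsilon_t^2)+f'(0)\epsilon_t .
\]
Also $f(0)\le\cosh(\lambda\|\bM_{t-1}\|_{\bZ_{t-1}^{-1}})$, where we set $\bZ_0=\bZ_1$. It follows that
\[
X_t=\cosh\big(\lambda\|\bM_t\|_{\bZ_t^{-1}}\big)\exp\Big(-\lambda^2\sum_{i\le t}\EE[\epsilon_i^2|\cG_i]\Big)
\]
is a nonnegative supermartingale with $X_0=1$. By Lemma~\ref{lem:prob}(a), $\sup_tX_t\le e^\zeta/2$ with probability at least $1-2e^{-\zeta}$. The theorem follows from $\cosh x\ge e^x/2$.\qed

\section{Proof of Main Results in Section~\ref{sec:plan}}
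\subsection{Proof of Lemma~\ref{lem:horizon}}
Let $\omega_n=v_n-v_{n-1}$. Rewards are nonnegative and $v_H\le1$, so $0\le\omega_n\le1$ for $n\in[H]$. The Bellman recursion gives $\omega_{n+1}(s)\le\max_a[\PP\omega_n](s,a)$. In particular, $\|\omega_n\|_\infty$ is nonincreasing in $n$.

The vectors $\bXi(s,a)^\top\bth^*$ form a bounded subset of $\RR^\rho$. Among them choose a basis of their span, indexed by at most $\rho$ pairs $(s_i,a_i)$, whose volume is at least half the supremum over such bases. By Cramer's rule, every vector in the set is a combination of this basis with coefficients in $[-2,2]$. This is the barycentric spanner of \citet{awerbuch2008}. Since $[\PP_{\bth^*}\omega_t](s,a)$ is nonnegative and linear in $\bXi(s,a)^\top\bth^*$, Assumption~\ref{ass:model}(c) gives
\[
\|\omega_{t+1}\|_\infty\le\eta+\sup_{s,a}[\PP_{\bth^*}\omega_t](s,a)\le\eta+2\sum_i[\PP_{\bth^*}\omega_t](s_i,a_i).
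\]
Summing over $t<n$, we obtain
\[
n\|\omega_n\|_\infty\le\sum_{t=1}^n\|\omega_t\|_\infty\le1+n\eta+2\sum_i[\PP_{\bth^*}v_{n-1}](s_i,a_i)\le2\rho+2.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:penalty}}
Write $\gamma(s,a)=q(z|z,s,a)\in[0,1-p]$. There is a bounded function $c$, independent of $\bu$, such that
\[
f_{\bu}(s)=\max_{a,\,\bth\in\cC}\big\{c(s,a,\bth)+\gamma(s,a)\la\bth,\bXi(s,a)\bu\ra\big\}.
\]

\noindent\textbf{Convexity and subgradients.}
Fix $\bu$. Let $\bal(s)=\gamma(s,a)\bXi(s,a)^\top\bth$, where $(a,\bth)$ attains the maximum in $f_{\bu}(s)$. If $g_{\bu}(s)>0$, let $\bchi(s)=\bXi(s,a)^\top\bth$, where $(a,\bth)$ attains the maximum in $g_{\bu}(s)$. Otherwise let $\bchi(s)=\mathbf0$. Put $\bG=\sum_s\bpsi(s)\bal(s)^\top$.

For every $\bu'$ we have $f_{\bu'}(s)\ge f_{\bu}(s)+\la\bal(s),\bu'-\bu\ra$. By Assumption~\ref{ass:model}(a), the weights $\la\bchi(s),\bpsi(s')\ra$ are nonnegative. Summing the previous inequality against these weights gives
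\[
g_{\bu'}(s)\ge\la\bchi(s),F(\bu')-\bu'\ra\ge g_{\bu}(s)+\la\bchi(s),(\bG-\bI)(\bu'-\bu)\ra .
\]
Thus $\nu[\bal]+\Lambda(\bG-\bI)^\top\nu[\bchi]$ is a subgradient of $J$ at $\bu$. Since $\bu$ was arbitrary, $J$ is convex.

One integration call gives $F(\bu)$. After that, each of $f_{\bu},g_{\bu},\bal,\bchi$ can be evaluated at a state in $O(|\cA|d\rho)$ operations, with no integration. The matrix $\bG$ takes $\rho$ calls. For a bounded scalar function $h$, the identity $\nu[h]=\sum_{i\le\rho}\big(\Psi[h\,\mathrm{sign}(\psi_i)]\big)_i$ gives $\nu[h]$ in $\rho$ calls. The total is $O(\rho^2)$ calls.

\noindent\textbf{The error bound.}
For bounded $h:\cS\to\RR$ define
\[
(\cT h)(s)=f_{\Psi[h]}(s)=\max_{a,\,\bth\in\cC}\big\{c(s,a,\bth)+\gamma(s,a)[\PP_{\bth}h](s,a)\big\}.
\]
The operator $\cT$ is monotone and is a $(1-p)$-contraction in the supremum norm. It therefore has a fixed point $f^\circ$, and $\cT h\le h$ implies $f^\circ\le h$. Let $\bu^\circ=\Psi[f^\circ]$. Then $f_{\bu^\circ}=f^\circ$, $F(\bu^\circ)=\bu^\circ$ and $J(\bu^\circ)=\nu[f^\circ]$.

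Fix $\bu$. Let $t=BD\,\nu[g_{\bu}]/p$ and $h=f_{\bu}+g_{\bu}+t$. The definition of $g_{\bu}$ gives $\cT f_{\bu}=f_{F(\bu)}\le f_{\bu}+g_{\bu}$. Since $\PP_{\bth}(s'|s,a)\le BD\,\nu(s')$, we also have $\PP_{\bth}g_{\bu}\le pt$. Hence
\[
\cT h\le\cT f_{\bu}+pt+(1-p)t\le h,
\]
so $f^\circ\le h$. It follows that $\nu[(f^\circ-f_{\bu})_+]\le\nu[g_{\bu}]+t\le\Lambda\,\nu[g_{\bu}]/2$. Therefore
\[
\|F(\bu)-\bu^\circ\|_1\le\nu\big[|f_{\bu}-f^\circ|\big]=\nu[f_{\bu}-f^\circ]+2\nu\big[(f^\circ-f_{\bu})_+\big]\le J(\bu)-J(\bu^\circ).
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:plan}}
Let $T$ be the index of the $m$-th success in a sequence of independent $\mathrm{Bernoulli}(p)$ coins, and let $H'=\lceil(1-2\kappa)H\rceil$.
\begin{lemma}\label{lem:clock}
Each of the events $\{T>H\}$ and $\{T<H'\}$ has probability at most $\delta/(8K)$.
\end{lemma}
\begin{proof}
If $H\le2m_0$, then $T=H$. Otherwise, $T>H$ means that the first $H$ coins have fewer than $m$ successes, while their expected number is $(1+\kappa)m$. Similarly, $T<H'$ means that the first $H'-1$ coins have at least $m$ successes, while their expected number is at most $(1-2\kappa)(1+\kappa)m\le(1-\kappa)m$. By Lemma~\ref{lem:prob}(c) with $x=\kappa m$, both probabilities are at most $e^{-\kappa^2m/4}\le\delta/(8K)$.
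\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}(i)]
Starting from $(s,z_0)$, follow for $H'$ steps a Markov policy that attains $v_{H'}(s)$ in the true MDP and ignores the counters. Flip both coins at every step. Let $Y$ be the number of successful reward coins. Let $Y_0\le L$ be the number of those that are flipped while the counters are live.

Suppose first that the states evolve by $\PP_{\bth^*}$. Then $\EE Y_0$ is the expected reward collected while the counters are live. Since $\bth^*\in\cC$ and $U\ge0$, iterating \eqref{eq:bellman} gives $U_{z_0}(s)\ge\EE Y_0$. Replacing $\PP_{\bth^*}$ by $\PP$ changes the law of the trajectory by at most $H\eta=1/K$ in total variation. So it changes $\EE Y_0$ by at most $L/K$.

Now let the states evolve by $\PP$. Then $\EE Y=v_{H'}(s)\le1$. The event $\{T\ge H'\}$ is independent of $Y$, and on this event $Y_0=\min\{Y,L\}$. By Lemma~\ref{lem:clock},
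\[
\EE Y_0\ge v_{H'}(s)-\EE(Y-L)_+-\frac1{8K}.
\]
Given the trajectory, the reward coins are independent, and their means sum to at most $1$. Thus $\EE e^Y\le e^{e-1}$. Using $x_+\le e^{x-1}$, we get $\EE(Y-L)_+\le e^{1-L}\le1/(eK)$.

Finally, $H'\ge H/2$ and $H-H'\le2\kappa H$. Lemma~\ref{lem:horizon} therefore gives $v_H(s)-v_{H'}(s)\le8\kappa(\rho+1)=1/\sqrt K$. The total loss is at most $1/\sqrt K+(L+1)/K\le2L/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}(ii)]
Define the seminorm $|\bu|_{\cC}=\sup_{s,a,\bth\in\cC}|\la\bth,\bXi(s,a)\bu\ra|$. It satisfies $|\bu|_{\cC}\le BD\|\bu\|_1$. For bounded $h$, both $|\Psi[h]|_{\cC}$ and $\|\Psi[h]\|_1$ are at most $\|h\|_\infty$. We prove by induction on $j+\ell$ that, for $z=(j,\ell)$,
\begin{equation}\label{eq:ind}
\max\big\{|\bw_z-\bw_z^*|_{\cC},\ \|\bw_z-\bw_z^*\|_1\big\}\le(j+\ell)BD\xi .
\end{equation}
The right side is at most $\eta/(BD)\le1$, so this gives the claimed accuracy.

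If $z$ is not live, the left side is zero. Let $z$ be live. Put $e_0=(j+\ell-1)BD\xi$ and $e_1=\|f^\circ-U_z\|_\infty$, with $f^\circ$ as in the proof of Lemma~\ref{lem:penalty}. Comparing $f^\circ=\cT f^\circ$ with \eqref{eq:bellman} and using the induction hypothesis, we get
\[
e_1\le\sup_{s,a}\big\{\gamma(s,a)e_1+(1-\gamma(s,a))e_0\big\}.
\]
If $e_1>e_0$, the right side is at most $(1-p)e_1+pe_0<e_1$, a contradiction. Hence $e_1\le e_0$. So $\bu^\circ-\bw^*_z=\Psi[f^\circ-U_z]$ has size at most $e_0$ in both $|\cdot|_{\cC}$ and $\|\cdot\|_1$.

Moreover, $\|\bu^\circ\|_2\le\|f^\circ\|_\infty\le L+1$, so $\bu^\circ$ lies in the ball that the algorithm searches. Lemma~\ref{lem:penalty} then gives $\|\bw_z-\bu^\circ\|_1\le\xi$. The triangle inequality proves \eqref{eq:ind}.

On this ball, $\bu$ and the previously computed vectors have $\ell_1$-norm at most $R=\sqrt\rho(L+1)$. Thus $|f_{\bu}|\le1+BDR$ and $g_{\bu}\le BD(1+BDR+R)$. Since $\Lambda\le4BDH$ and $m\le H$, both $|J|$ and $1/\xi$ are bounded by $\poly(\rho,B,D,K,H)$. By Lemma~\ref{lem:ellipsoid}, each of the $mL$ minimizations takes $O(\rho^2\log(\rho BDKH))$ iterations. By Lemma~\ref{lem:penalty}, each iteration takes $O(\rho^2)$ integration calls and $\poly(\rho)$ operations.
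\end{proof}

\section{Proof of Main Results in Section~\ref{sec:rl}}
\subsection{Proof of Theorem~\ref{thm:main}}
Number all steps by $t\in[KH]$. Let $\cG_t$ be generated by everything that happens up to and including the choice of the action at step $t$. Let $\hat\bSig_t$ be the matrix $\hat\bSig$ in force at that step. The active steps of an episode form a nonempty initial segment of it.

Consider an active step that moves from $(s_t,z_t)$ to $(s_t',z_t')$ with reward $r_t$. Let $\bx_t,y_t,\bar\sigma_t$ be the quantities computed by the algorithm. With $U$ the exact solution of \eqref{eq:bellman} for the current set $\cC$, define
\[
X_t=U_{z_t}(s_t),\quad X_t'=U_{z_t'}(s_t'),\quad\bar X_t=\EE[X_t'|\cG_t],\quad\epsilon_t=X_t'-\bar X_t,\quad\Delta_t=X_t-r_t-\bar X_t .
\]
At an inactive step, set these five quantities and $\bx_t$ to zero, and set $\bar\sigma_t=1$. Let $W_t=\sum_{i\le t}\EE[\epsilon_i^2|\cG_i]$.

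\noindent\textbf{Planning error.}
Theorem~\ref{thm:plan}(ii) gives $\|\bx^{\bw}-\bx^{\bw^*}\|_2\le\eta/B$, and hence $|U^{\bw}-U|\le\eta$. Together with $0\le U\le L$ and Assumption~\ref{ass:model}(b,c), this shows that at every active step,
\begin{equation}\label{eq:bias}
\|\bx_t\|_2\le L+1,\qquad|\bar X_t-\la\bth^*,\bx_t\ra|\le(L+1)\eta,\qquad|y_t-\la\bth^*,\bx_t\ra-\epsilon_t|\le2L\eta .
\end{equation}
These bounds hold whether or not $\bth^*\in\cC$.

\begin{lemma}\label{lem:epochs}
There are at most $N$ epochs.
\end{lemma}
\begin{proof}
Throughout an epoch, $\tau=\mathrm{tr}\big(\hat\bSig^{-1}(\bSig-\hat\bSig)\big)$ and $\bSig\succeq\hat\bSig$. Hence $\det\bSig\ge(1+\tau)\det\hat\bSig$, and every epoch but the last at least doubles the determinant. By \eqref{eq:bias} and $\bar\sigma_t^2\ge\eta$, we always have $\bSig\preceq(B^{-2}+K^2H^2(L+1)^2)\bI$. Since $\bSig$ starts at $B^{-2}\bI$, there are at most $N-1$ doublings.
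\end{proof}

\noindent\textbf{The good event.}
Let $\lambda=1/(L(\sqrt K+56N))$, so that $\zeta/\lambda=\beta/8$. Let $\mathcal E$ be the event that for all $t$,
\begin{gather}
\Big\|\sum_{i\le t}\epsilon_i\bx_i/\bar\sigma_i^2\Big\|_{\hat\bSig_t^{-1}}\le\lambda W_t+\frac\beta8,\qquad\Big|\sum_{i\le t}\epsilon_i\Big|\le\lambda W_t+\frac\beta8,\label{eq:e1}\\
\sum_{i\le t}\big(\EE[(X_i')^2|\cG_i]-(X_i')^2\big)\le\frac{W_t}2+8L^2\zeta.\label{eq:e2}
\end{gather}
The first bound is Theorem~\ref{thm:conc} with $\bZ_t=\hat\bSig_t$, $\bu_t=\bx_t/\bar\sigma_t^2$ and $R=L$. The second is its scalar case. The third is its scalar case with $R=L^2$ and parameter $1/(8L^2)$. Here we use that squaring is $2L$-Lipschitz on $[0,L]$, so the conditional variance of $(X_i')^2$ is at most $4L^2\EE[\epsilon_i^2|\cG_i]$. Therefore $\Pr(\mathcal E)\ge1-6\delta/8$.

Call an epoch \emph{valid} if its estimate satisfies $\|\hat\bth-\bth^*\|_{\hat\bSig}\le\beta$.

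\begin{lemma}\label{lem:sum}
On $\mathcal E$, if all epochs begun by step $t$ are valid, then
\[
\sum_{i\le t}(\Delta_i)_+\le7N\beta\qquad\text{and}\qquad\lambda W_t\le3\beta/4 .
\]
\end{lemma}
\begin{proof}
At an active step $i\le t$, the greedy choice of the action gives $X_i\le\eta+r_i+\max_{\bth\in\cC}\la\bth,\bx_i\ra$. By \eqref{eq:bias} and validity,
\[
\Delta_i\le2\beta\|\bx_i\|_{\hat\bSig_i^{-1}}+2L\eta\le2\beta\|\bx_i\|^2_{\hat\bSig_i^{-1}}/\bar\sigma_i^2+2(\beta+L)\eta .
\]
In each epoch, at most one active step raises $\tau$ to $1$ or more. For that step we use $\Delta_i\le L$. The increments of $\tau$ at the other steps of the epoch sum to less than $1$. Since $L\le\beta$ and $t\eta\le1$,
\[
\sum_{i\le t}(\Delta_i)_+\le N(2\beta+L)+2(\beta+L)\le7N\beta .
\]
Next, decompose the conditional variance as
\[
\EE[\epsilon_i^2|\cG_i]=\big(\EE[(X_i')^2|\cG_i]-(X_i')^2\big)+\big((X_i')^2-X_i^2\big)+\big(X_i^2-\bar X_i^2\big).
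\]
The sum of the first terms is bounded by \eqref{eq:e2}. The second terms telescope to at most $L^2$ in each episode. At an active step the third term is at most $2L(r_i+(\Delta_i)_+)$, and the rewards of all $K$ episodes sum to at most $K$. Hence
\[
W_t\le W_t/2+8L^2\zeta+KL^2+2LK+14LN\beta .
\]
As $L\ge2$, this gives $W_t\le16L^2\zeta+4KL^2+28LN\beta$. As $\zeta\ge2$, we conclude that $\lambda W_t\le L\zeta+4L\sqrt K+\beta/2\le3\beta/4$.
\end{proof}

\begin{lemma}\label{lem:valid}
On $\mathcal E$, every epoch is valid.
\end{lemma}
\begin{proof}
In the first epoch, $\|\hat\bth-\bth^*\|_{\hat\bSig}=\|\bth^*\|_2/B\le1$. Suppose that a new epoch begins after step $t$ and that all earlier epochs are valid. Its matrix and estimate satisfy
\[
\hat\bSig(\hat\bth-\bth^*)=\sum_{\text{active }i\le t}\big(y_i-\la\bth^*,\bx_i\ra\big)\bx_i/\bar\sigma_i^2-B^{-2}\bth^* .
\]
We have $\hat\bSig\succeq\hat\bSig_i\succeq B^{-2}\bI$ for all $i\le t$. Thus $\|\bx_i/\bar\sigma_i^2\|_{\hat\bSig^{-1}}\le1$ and $\|B^{-2}\bth^*\|_{\hat\bSig^{-1}}\le1$. By \eqref{eq:bias}, \eqref{eq:e1} and Lemma~\ref{lem:sum},
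\[
\|\hat\bth-\bth^*\|_{\hat\bSig}\le\lambda W_t+\beta/8+2L\eta t+1\le7\beta/8+2L+1\le\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R_k\in[0,1]$ be the total reward of episode $k$. By Lemma~\ref{lem:prob}(b), with probability at least $1-\delta/8$,
\begin{equation}\label{eq:azuma}
\sum_kR_k\le\sum_kV^{\pi^k}(s_1^k)+\sqrt{2K\zeta}.
\end{equation}
By Lemma~\ref{lem:clock} and a union bound, with probability at least $1-\delta/8$ no episode has $H$ active steps and ends with live counters. Assume that these two events and $\mathcal E$ hold. This has probability at least $1-\delta$.

Let $t_k$ and $t_k'$ be the first and last active steps of episode $k$. Since $X_t-X_t'=r_t+\Delta_t-\epsilon_t$, telescoping gives
\[
X_{t_k}=\sum_{t=t_k}^{t_k'}(r_t+\Delta_t-\epsilon_t)+X'_{t_k'} .
\]
The last term is at most $L$. It vanishes unless $\tau$ reaches $1$ in episode $k$, which happens for at most $N$ episodes. By Lemmas~\ref{lem:sum} and~\ref{lem:valid} and by \eqref{eq:e1},
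\[
\sum_kX_{t_k}\le\sum_kR_k+7N\beta+\beta+NL\le\sum_kR_k+9N\beta .
\]
Every epoch is valid, so Theorem~\ref{thm:plan}(i) gives $X_{t_k}\ge v_H(s_1^k)-2L/\sqrt K$. Together with \eqref{eq:azuma}, this yields
\[
\mathrm{Regret}(K)\le9N\beta+\sqrt{2K\zeta}+2L\sqrt K\le10N\beta .
\]

It remains to count resources. By Lemma~\ref{lem:epochs}, the algorithm plans and inverts $\bSig$ at most $N=\tilde O(d)$ times. Claims (i) and (ii) follow from Theorem~\ref{thm:plan}(ii) and $m=\tilde O(\min\{H,\rho^2K\})$. The algorithm stores $mL$ vectors in $\RR^\rho$ and $O(d^2+\rho^2)$ further numbers, which gives (iii). A step evaluates $Q^{\bw}$ at $2|\cA|$ or fewer arguments and updates a $d\times d$ matrix. Each evaluation involves at most four stored vectors, one product with $\bXi(s,a)$ and one linear optimization. This gives (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The states are $o_1,\dots,o_K$, an absorbing state $\bot$, and labels $1,\dots,M$ for a large $M$. The actions are $0$ and $1$. Draw $2Kn$ distinct labels $c(k,a,i)$ uniformly at random, for $k\in[K]$, $a\in\{0,1\}$ and $i\in[n]$. Independently draw fair bits $b_1,\dots,b_K$.

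Action $a$ at $o_k$ leads to $c(k,a,1)$. For $i<n$, both actions at $c(k,a,i)$ lead to $c(k,a,i+1)$. All other transitions lead to $\bot$. The reward is $1$ at the states $c(k,b_k,n)$ and $0$ elsewhere. Take $\bphi=\PP$ and $\bth^*=1$. Assumption~\ref{ass:reward} holds. Only $2Kn+1$ states occur as successors, which bounds the rank. Episode $k$ starts at $o_k$. Since $n+1\le H$, we have $v_H(o_k)=1$, and the episode earns reward exactly when its first action equals $b_k$.

Call a label \emph{revealed} once it has been visited or has appeared as a successor in an answer. Consider an idealized experiment, with the same query budget, in which every query at an unrevealed label is answered as if that label were unused. The real and idealized experiments agree until an unrevealed used label is queried. Before that happens, the unrevealed used labels are uniformly distributed among the labels that are neither revealed nor queried. There are at least $M-3Kn$ such labels. So the two experiments differ with probability at most $(Kn/2)\cdot2Kn/(M-3Kn)$, which is below $1/20$ for large $M$.

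In the idealized experiment, call $k$ \emph{solved} if $c(k,0,n)$ or $c(k,1,n)$ is revealed and then queried before the first action of episode $k$. No label $c(k,\cdot,\cdot)$ is visited before that action. Solving $k$ therefore takes a paid query at each of the $n$ labels of one of its two chains. Hence at most $K/2$ indices are solved.

If $k$ is not solved, then flipping $b_k$ changes nothing that the algorithm sees before the first action of episode $k$. Conditionally on $k$ being unsolved, that action is therefore wrong with probability $1/2$. The expected number of wrong first actions is at least $K/4$ in the idealized experiment, and at least $K/4-K/20=K/5$ in the real one. Some fixed choice of labels and bits attains this bound.\qed

\section{Auxiliary Lemmas}
\begin{lemma}[Standard tail bounds]\label{lem:prob}
\leavevmode
\begin{enumerate}
\item[(a)] (Ville) A nonnegative supermartingale with $X_0=1$ satisfies $\Pr(\sup_tX_t\ge x)\le1/x$ for all $x>0$.
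\item[(b)] (Azuma--Hoeffding) A sum of $K$ martingale differences in $[-1,1]$ exceeds $\sqrt{2K\zeta}$ with probability at most $e^{-\zeta}$.
\item[(c)] (Chernoff) If $X$ is binomial with mean $\mu$ and $x>0$, then $\Pr(X\le\mu-x)\le e^{-x^2/(2\mu)}$ and $\Pr(X\ge\mu+x)\le e^{-x^2/(2\mu+2x/3)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ellipsoid method; \citealp{bubeck2015}, Theorem 2.4]\label{lem:ellipsoid}
Let $\rho\ge2$, and let $J$ be convex with $|J|\le M$ on a Euclidean ball in $\RR^\rho$. After $n$ iterations, the ellipsoid method returns a point of the ball whose value is within $2Me^{-n/(2\rho^2)}$ of the minimum over the ball. Each iteration uses $O(\rho^2)$ operations and at most one evaluation of $J$ and of a subgradient.
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi2011} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
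\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.
\bibitem[Ayoub et al.(2020)]{ayoub2020} A. Ayoub, Z. Jia, C. Szepesv\'ari, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem[Balaji et al.(2019)]{balaji2019} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi. On the complexity of value iteration. \emph{ICALP}, 2019.
\bibitem[Bubeck(2015)]{bubeck2015} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem[Carr(1998)]{carr1998} P. Carr. Randomization and the American put. \emph{Review of Financial Studies}, 1998.
\bibitem[Desai et al.(2012)]{desai2012} V. Desai, V. Farias and C. Moallemi. Approximate dynamic programming via a smoothed linear program. \emph{Operations Research}, 2012.
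\bibitem[He et al.(2022)]{he2022} J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem[Hu et al.(2026)]{hu2026} H. Hu, J. Qian and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
\bibitem[Jiang and Agarwal(2018)]{jiang2018} N. Jiang and A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. \emph{COLT}, 2018.
\bibitem[Kim et al.(2022)]{kim2022} Y. Kim, I. Yang and K.-S. Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. \emph{NeurIPS}, 2022.
\bibitem[Li et al.(2021)]{li2021} Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. \emph{FOCS}, 2021.
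\bibitem[Pinelis(1994)]{pinelis1994} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem[Tseng(1990)]{tseng1990} P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Operations Research Letters}, 1990.
\bibitem[Wang et al.(2020)]{wang2020} R. Wang, S. Du, L. Yang and S. Kakade. Is long horizon RL more difficult than short horizon RL? \emph{NeurIPS}, 2020.
\bibitem[Yang and Wang(2020)]{yang2020} L. Yang and M. Wang. Reinforcement learning in feature space: matrix bandit, kernels, and regret bound. \emph{ICML}, 2020.
\bibitem[Zhang et al.(2021a)]{zhang2021a} Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem[Zhang et al.(2021b)]{zhang2021b} Z. Zhang, J. Yang, X. Ji and S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. \emph{NeurIPS}, 2021.
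\bibitem[Zhang et al.(2022)]{zhang2022} Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. \emph{COLT}, 2022.
\bibitem[Zhang et al.(2024)]{zhang2024} Z. Zhang, J. Lee, Y. Chen and S. Du. Horizon-free regret for linear Markov decision processes. \emph{ICLR}, 2024.
\bibitem[Zhao et al.(2023)]{zhao2023} H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. \emph{COLT}, 2023.
\bibitem[Zhou and Gu(2022)]{zhou2022} D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507, 2022.
\bibitem[Zhou et al.(2021a)]{zhou2021a} D. Zhou, Q. Gu and C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
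\bibitem[Zhou et al.(2021b)]{zhou2021b} D. Zhou, J. He and Q. Gu. Provably efficient reinforcement learning for discounted MDPs with feature mapping. \emph{ICML}, 2021.
\bibitem[Zhou et al.(2026)]{zhou2026} R. Zhou, Z. Zhang, M. Fazel and S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
\end{thebibliography}
\end{document}
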